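\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\sta}{\mathrm{sta}}

\title{An Elementary Proof of Uniform Asymptotic Normality\\
for Adaptively Weighted M-Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data collected by bandit algorithms are dependent, and classical normal
approximations can fail on them. Zhang, Janson and Murphy (2021) showed that
square-root importance weights make M-estimators consistent and asymptotically
normal, uniformly over environments. Their proof passes through a martingale
uniform law of large numbers and a general martingale central limit theorem.
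We give a short proof that needs neither. Chebyshev's inequality, applied to a
fixed finite list of averages, gives an event of probability $1-O(1/T)$ on which
one integral identity linearizes the estimator. A telescoping sum then compares
the linear term with a Gaussian. The proof is self-contained, yields
finite-sample error bounds, and extends to slowly growing importance ratios.
\end{abstract}

\section{Introduction}

After a bandit experiment, an analyst often wants confidence regions for the
parameters of an outcome model, such as a logistic regression. Because each
action depends on earlier outcomes, the information in the sample can remain
random in the limit, and even least squares need not be asymptotically normal
\citep{deshpande,zjm20}. Theorem~1 of \citet{zjm21} gives a general remedy:
weight each observation by the square root of an importance ratio. This theorem
continues to be used as a building block \citep{praharaj}.

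The original proof adapts the textbook theory of M-estimation stage by stage.
A bracketing argument gives a uniform law of large numbers, which gives
consistency. Two Taylor expansions, each followed by a Slutsky argument with an
inverse Hessian, reduce the problem to the score. The score is handled by the
Cram\'er--Wold device and the martingale central limit theorem of
\citet{dvoretzky}, applied along sequences of environments.

In this work we remove most of these stages. \textbf{The weighted criterion never
has to be approximated: it is enough that finitely many averages lie on the
correct side of fixed thresholds.} When they do, the estimator falls in a
neighborhood of fixed radius where the criterion is strongly concave, and its
first-order condition gives both its rate and its linearization. The linear term
has nonrandom conditional covariances, so its summands can be exchanged for
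Gaussians one at a time. Every step is an inequality at a fixed sample size, with
constants that do not depend on the environment, so uniformity needs no separate
argument. Appendix~\ref{app:proof} contains the whole proof and cites no limit
theorem.

\section{Problem Formulation}

At each time $t=1,\dots,T$ we observe $Z_t=(Y_t,X_t,A_t)$. Here $X_t$ is a
context, $A_t$ is an action in a finite or infinite set $\mathcal A$, and
$Y_t=Y_t(A_t)$ is the potential outcome of that action. The vectors
$\{X_t,Y_t(a):a\in\mathcal A\}$ have a law $\mathcal P$, the environment, which
belongs to a class $\mathbf P$. Let $\HH_t=(Z_1,\dots,Z_t)$ and
$\E_{t}=\E[\,\cdot\mid\HH_{t}]$. Given $(\HH_{t-1},X_t)$, the algorithm draws
$A_t$ from a density $\pi_t(\cdot,X_t,\HH_{t-1})$, independently of the potential
outcomes.

The target $\theta^*=\theta^*(\mathcal P)\in\Theta\subset\R^d$ maximizes the
conditional mean of a criterion $m_\theta(Z_t)$ given $(X_t,A_t)$. Dots denote
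derivatives in $\theta$. We write $|\cdot|$ for the Euclidean norm of a vector or
the Frobenius norm of a matrix, $\|\cdot\|_1$ for the sum of absolute entries,
and $\preceq$ for the positive semidefinite order.

\section{Adaptively Weighted M-Estimators}

Fix stabilizing policies $\pi_t^{\sta}(a,x)$ that do not depend on the data. These
are densities with respect to the same measure as $\pi_t$. The estimator of
\citet{zjm21} is defined by
\[
W_t=\sqrt{\frac{\pi_t^{\sta}(A_t,X_t)}{\pi_t(A_t,X_t,\HH_{t-1})}},\qquad
M_T(\theta)=\frac1T\sum_{t=1}^T W_t\,m_\theta(Z_t),\qquad
\hat\theta_T\in\arg\max_{\theta\in\Theta}M_T(\theta).
\]
As they do, we take the existence of a measurable maximizer as
given.\footnote{If it exists only with probability at least $1-p_T$, define
$\hat\theta_T$ arbitrarily elsewhere. The bounds of Theorem~\ref{thm:main} then
hold with $2p_T$ added, by the same proof.}
Let $Q_tf$ be the expectation of $f(Y,X,A)$ in environment $\mathcal P$ when the
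action is drawn from $\pi_t^{\sta}$, and let $Q=T^{-1}\sum_{t=1}^TQ_t$. The
statistic of interest is
\[
U_T=\Sigma_T^{-1/2}\,\ddot M_T(\hat\theta_T)\,\sqrt T\,(\hat\theta_T-\theta^*),
\qquad \Sigma_T=Q\big[\dot m_{\theta^*}\dot m_{\theta^*}^\top\big].
\]

\subsection{Intuition for the Proof}

In an i.i.d.\ environment, neither the law of $X_t$ nor the law of $Y_t$ given
$(X_t,A_t)$ depends on $\HH_{t-1}$. The history enters only through $\pi_t$, and
$W_t^2\pi_t=\pi_t^{\sta}$. Hence, for every $Q_t$-integrable $f$,
\begin{equation}\label{eq:change}
\E_{t-1}\big[W_t^2f(Z_t)\big]=Q_tf .
\end{equation}
Second moments of weighted observations are therefore nonrandom. First moments
are random, but they can be bounded from below: if $W_t\le1/\kappa$, then
$W_t\ge\kappa W_t^2$. So when $f$ has nonnegative mean given $(X_t,A_t)$, its
weighted average is at least $\kappa Qf$, up to noise of order $T^{-1/2}$. Both
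observations come from \citet{zjm21}.

We apply the lower bound to $-\ddot m_{\theta^*}$, which gives curvature near
$\theta^*$. We also apply it to $m_{\theta^*}-m_\theta$ at finitely many distant
points $\theta$, which rules out distant maximizers. Each bound holds with a fixed
margin, so the list of points need not grow with $T$.

\subsection{Conditions and Asymptotic Normality}
\label{sec:conditions}

The conditions below are those of \citet{zjm21}, with the same numbering. They are
imposed for every $\mathcal P\in\mathbf P$. Their constants, including the
threshold implicit in ``large $T$'', do not depend on $\mathcal P$, $t$ or $T$.

\begin{condition}[Environment]\label{c:iid}
The vectors $\{X_t,Y_t(a):a\in\mathcal A\}$ are i.i.d.\ over $t$.
\end{condition}

\begin{condition}[Smoothness]\label{c:smooth}
For every possible observation $z$, the map $\theta\mapsto m_\theta(z)$ is three
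times differentiable on $\Theta$.
\end{condition}

\begin{condition}[Parameter Space]\label{c:bounded}
$\Theta$ is bounded and open, and contains $\theta^*$.
\end{condition}

\begin{condition}[Lipschitz Envelope]\label{c:lip}
There is $g\ge0$ with $Q_tg^2$ bounded such that
$|m_\theta-m_{\theta'}|\le g\,|\theta-\theta'|$ for all $\theta,\theta'\in\Theta$.
\end{condition}

\begin{condition}[Moments]\label{c:mom}
$Q_t|m_{\theta^*}|^4$, $Q_t|\dot m_{\theta^*}|^4$ and $Q_t|\ddot m_{\theta^*}|^4$
are bounded. There is $\sigma>0$ such that $\Sigma_T\succeq\sigma^2I$ for large $T$.
\end{condition}

\begin{condition}[Third Derivative Envelope]\label{c:third}
There are $r_0>0$ and a function $b\ge0$ with $Q_tb^2$ bounded such that, almost
surely, $\|\dddot m_\theta(Z_t)\|_1\le b(Z_t)$ for all $\theta\in\Theta$ with
$|\theta-\theta^*|\le r_0$.
\end{condition}

\begin{condition}[Conditional Maximum]\label{c:max}
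Almost surely, the conditional means of $m_{\theta^*}-m_\theta$ (for
$\theta\in\Theta$), $\dot m_{\theta^*}$ and $-\ddot m_{\theta^*}$ given
$(X_t,A_t)$ are respectively nonnegative, zero and positive semidefinite. There is
a positive definite $H$ such that $-Q\ddot m_{\theta^*}\succeq H$ for large $T$.
\end{condition}

\begin{condition}[Separation]\label{c:sep}
For each $\epsilon>0$ there is $\delta(\epsilon)>0$ such that, for large $T$,
$Q(m_{\theta^*}-m_\theta)\ge\delta(\epsilon)$ whenever $\theta\in\Theta$ and
$|\theta-\theta^*|>\epsilon$.
\end{condition}

\begin{condition}[Importance Ratios]\label{c:ratio}
Almost surely $\rho_{\min}\pi_t\le\pi_t^{\sta}\le\rho_{\max}\pi_t$, where
$0<\rho_{\min}\le\rho_{\max}<\infty$.
\end{condition}

The original wording leaves four points implicit. We read them as the original
proof uses them.
\begin{enumerate}
\item[(a)] Taylor expansion is permitted: Conditions~\ref{c:smooth}
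and~\ref{c:third} hold along the segment from $\theta^*$ to any $\theta\in\Theta$
within distance $r_0$. This is automatic if $\Theta$ is convex or, after
shrinking $r_0$, if the targets $\theta^*(\mathcal P)$ stay away from its boundary.
\item[(b)] The radius $r_0$ is the same for all $\mathcal P$.
\item[(c)] The gap $\delta(\epsilon)$ is the same for all large $T$.
\item[(d)] The ratio bound applies to all actions, not only the one selected.
This is needed for Equation~\eqref{eq:change}.
\end{enumerate}
Appendix~\ref{app:need} shows that the theorem is false if any one of these is
dropped.

Let $G\sim\mathcal N(0,I_d)$. For a random vector $U$, put
$\Delta(U)=\sup_\varphi|\E\varphi(U)-\E\varphi(G)|$, where $\varphi$ ranges over
the $1$-Lipschitz functions from $\R^d$ to $[-1,1]$. Uniform convergence in
distribution to $G$, as defined by \citet{zjm21}, means
$\sup_{\mathcal P}\Delta(U_T)\to0$.

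\begin{theorem}[Uniform Consistency and Asymptotic Normality]\label{thm:main}
Under Conditions~\ref{c:iid}--\ref{c:ratio} there are constants $C$ and $T_0$ such
that, for all $T\ge T_0$, $\mathcal P\in\mathbf P$ and $\epsilon>0$,
\[
\PP\big(|\hat\theta_T-\theta^*|>\epsilon\big)\le\frac{C(1+\epsilon^{-2})}{T},
\qquad
\Delta(U_T)\le C\,T^{-1/6}.
\]
In particular, $\hat\theta_T\xrightarrow{P}\theta^*$ and
$U_T\xrightarrow{D}\mathcal N(0,I_d)$, both uniformly over $\mathcal P\in\mathbf P$.
\end{theorem}

The last sentence is Theorem~1 of \citet{zjm21}. Squeezing the indicator of a ball
between Lipschitz functions gives
$\PP(|U_T|^2\le\chi^2_{d,1-\alpha})\to1-\alpha$ uniformly over $\mathbf P$, which
is the coverage guarantee for their confidence ellipsoids.

\section{Related Work}

The closest work is \citet{zjm21}, who built on the variance stabilizing weights
of \citet{hadad}. Our Lemma~\ref{lem:average} combines their change of measure,
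their comparison of $W_t$ with $W_t^2$, and their variance calculation. Their
brackets are also built on a grid, whose mesh tends to zero in order to
approximate the whole criterion. We use a single grid, and only to exclude
distant points.

Later work treats other estimators and targets. \citet{ldr} allow misspecified
models, using bracketing numbers, a martingale uniform law of large numbers and a
martingale central limit theorem. \citet{guoxu} apply a martingale central limit
theorem to inverse-probability-weighted Z-estimators under a stability condition
on the policy. \citet{lbkrk} study one-step estimators of functionals and allow
growing importance ratios. We know of no earlier proof of the theorem of
\citet{zjm21} other than their own.

Our tools are classical. Excluding distant parameters by a finite cover goes back
to \citet{wald}, and local expansion under a third derivative envelope to
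\citet{cramer}. \citet{michel} obtained uniform error bounds for M-estimators on
independent data. \citet{kuchibhotla} separates the deterministic analysis of an
M-estimator from the dependence structure of the sample, as we do.
Lemma~\ref{lem:swap} is a standard instance of the replacement method of
\citet{lindeberg}, which \citet{levy} carried over to martingales; see also
\citet{bolthausen} and \citet[Lemma~A.1]{belloni}. Our contribution is the
reduction of the theorem to these elementary steps.

\section{Discussion}

\textbf{What the proof uses.}
Condition~\ref{c:sep} is needed at only one radius. Among the moment bounds in
Condition~\ref{c:mom}, we need three moments of $\dot m_{\theta^*}$, two of
$\ddot m_{\theta^*}$, and none of $m_{\theta^*}$. The constant $\rho_{\min}$
appears in none of the bounds.

\medskip\noindent\textbf{Decaying exploration.}
\citet[Section~6]{zjm21} conjectured that the importance ratios may be allowed to
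grow for general M-estimators, as they had shown for least squares. Tracking the
constants in our proof confirms this for $\rho_{\max}=o(T^{2/(3d+6)})$
(Appendix~\ref{app:grow}). We do not claim that this exponent, or the rate
$T^{-1/6}$, is optimal.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

We give the main argument first. It uses two lemmas, proved in
Section~\ref{app:lemmas}.

\subsection{Definitions}

Fix $\mathcal P$ and a large $T$. Constants $C$ depend on neither. Write
\[
\hat Qf=\frac1T\sum_{t=1}^TW_tf(Z_t),\qquad h=\hat\theta_T-\theta^*,\qquad
S=\dot M_T(\theta^*),\qquad \kappa=\rho_{\max}^{-1/2}.
\]
Let $D$ be the diameter of $\Theta$ and $\lambda$ the least eigenvalue of $H$.
Replace $g$ by $g+b$, and choose a constant $K>0$ with $Q_tg^2\le K^2$. By
Condition~\ref{c:lip}, $M_T$ is Lipschitz on $\Theta$ with constant $\hat Qg$. By
Condition~\ref{c:third} and the mean value inequality, $\ddot M_T$ is Lipschitz
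with the same constant on each segment described in (a).

By Conditions~\ref{c:iid} and~\ref{c:max}, the vector
$W_t\dot m_{\theta^*}(Z_t)$ has mean zero given $(\HH_{t-1},X_t,A_t)$. These
vectors are thus martingale differences, and Equation~\eqref{eq:change} gives
\begin{equation}\label{eq:score}
\E|S|^2=\frac{Q|\dot m_{\theta^*}|^2}{T}\le\frac CT .
\end{equation}

\subsection{Consistency}

\textbf{One event.} Define the constants
\[
c=\kappa\lambda/4,\qquad r=\min\{r_0,\;c/(2K)\},\qquad \delta=\delta(r).
\]
Cover $\Theta$ by $N<\infty$ cells of diameter at most $\kappa\delta/(8K)$. The
cover depends on neither $\mathcal P$ nor $T$. Let
$F=\{\theta\in\Theta:|\theta-\theta^*|>r\}$, and in each cell that meets $F$ pick
a nonrandom point $\theta_j\in F$. Let $\mathcal E$ be the event that
\begin{equation}\label{eq:event}
\hat Qg\le2K,\qquad -\ddot M_T(\theta^*)\succeq2cI,\qquad
M_T(\theta^*)-M_T(\theta_j)\ge\kappa\delta/2\quad\text{for all }j.
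\end{equation}
Apply Lemma~\ref{lem:average} with $(f,\eta)$ equal to $(g,K)$,
$(-\ddot m_{\theta^*},2c)$ and each $(m_{\theta^*}-m_{\theta_j},\kappa\delta/2)$.
Its sign hypothesis holds by $g\ge0$ and Condition~\ref{c:max}. Since
$-\kappa Q\ddot m_{\theta^*}\succeq4cI$ and
$\kappa Q(m_{\theta^*}-m_{\theta_j})\ge\kappa\delta$, its conclusions
imply~\eqref{eq:event}. Using $|m_{\theta^*}-m_{\theta_j}|\le Dg$ and a union bound,
\begin{equation}\label{eq:bad}
\PP(\mathcal E^c)\le\frac1T\left(1+\frac{Q|\ddot m_{\theta^*}|^2}{4c^2}
+\frac{4NK^2D^2}{\kappa^2\delta^2}\right)\le\frac CT .
\end{equation}

\noindent\textbf{One identity.} Suppose $\mathcal E$ occurs. Every $\theta\in F$
shares a cell with some $\theta_j$, so
\[
M_T(\theta)\le M_T(\theta_j)+2K\cdot\frac{\kappa\delta}{8K}
\le M_T(\theta^*)-\frac{\kappa\delta}4 .
\]
Hence $\hat\theta_T\notin F$, that is, $|h|\le r$. On the segment from $\theta^*$
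to $\hat\theta_T$, the matrix $\ddot M_T$ is therefore $2K$-Lipschitz and
satisfies $-\ddot M_T\succeq(2c-2Kr)I\succeq cI$. As $\Theta$ is open,
$\dot M_T(\hat\theta_T)=0$, and so
\begin{equation}\label{eq:identity}
S=-\int_0^1\ddot M_T(\theta^*+sh)\,h\,ds .
\end{equation}
Taking the inner product with $h$ gives $c|h|^2\le h^\top S$. Thus
\begin{equation}\label{eq:rate}
|h|\le|S|/c\qquad\text{on }\mathcal E .
\end{equation}
It follows that $\PP(|h|>\epsilon)\le\PP(\mathcal E^c)+\E|S|^2/(c\epsilon)^2$. By
Equations~\eqref{eq:score} and~\eqref{eq:bad}, this proves the first bound.

\subsection{Asymptotic Normality}

Add $\ddot M_T(\hat\theta_T)h$ to both sides of Equation~\eqref{eq:identity}. On
$\mathcal E$,
\[
\big|\ddot M_T(\hat\theta_T)h+S\big|
=\left|\int_0^1\big\{\ddot M_T(\theta^*+h)-\ddot M_T(\theta^*+sh)\big\}h\,ds\right|
\le K|h|^2\le\frac{K|S|^2}{c^2}.
\]
Put $\xi_t=-T^{-1/2}\Sigma_T^{-1/2}W_t\dot m_{\theta^*}(Z_t)$, so that
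$U_T-\sum_t\xi_t=\sqrt T\,\Sigma_T^{-1/2}\{\ddot M_T(\hat\theta_T)h+S\}$. The test
functions defining $\Delta$ are $1$-Lipschitz and bounded by $1$. Hence
\begin{equation}\label{eq:split}
\Delta(U_T)\le2\,\PP(\mathcal E^c)+\frac{K\sqrt T}{\sigma c^2}\,\E|S|^2
+\Delta\Big(\sum_{t=1}^T\xi_t\Big).
\end{equation}
The first two terms are at most $CT^{-1/2}$ by Equations~\eqref{eq:bad}
and~\eqref{eq:score}. The $\xi_t$ are martingale differences, and by
Equation~\eqref{eq:change} their conditional covariances
\[
\E_{t-1}[\xi_t\xi_t^\top]=\frac1T\,\Sigma_T^{-1/2}\,
Q_t\big[\dot m_{\theta^*}\dot m_{\theta^*}^\top\big]\,\Sigma_T^{-1/2}
\]
are nonrandom and sum to $I$. Since $W_t^3\le\sqrt{\rho_{\max}}\,W_t^2$, the same
equation gives
\begin{equation}\label{eq:third}
\sum_{t=1}^T\E|\xi_t|^3\le\sqrt{\frac{\rho_{\max}}T}\;
\frac{Q|\dot m_{\theta^*}|^3}{\sigma^3}\le CT^{-1/2}.
\end{equation}
By Lemma~\ref{lem:swap}, the last term of Equation~\eqref{eq:split} is at most
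$CT^{-1/6}$. \qed

\subsection{Lemmas}
\label{app:lemmas}

\begin{lemma}[Weighted Averages]\label{lem:average}
Let $f$ take values in the symmetric $k\times k$ matrices, where $k\ge1$. Suppose
that $\E[f(Z_t)\mid X_t,A_t]\succeq0$ for all $t$ and that $(Q|f|^2)^{1/2}\le v$.
Then for every $\eta>0$, with probability at least $1-v^2/(T\eta^2)$,
\[
\kappa\,Qf-\eta I\;\preceq\;\hat Qf\;\preceq\;(v+\eta)I .
\]
\end{lemma}

\begin{proof}
Let $B=T^{-1}\sum_t\E_{t-1}[W_tf(Z_t)]$. Orthogonality of martingale differences
and Equation~\eqref{eq:change} give
\[
\E|\hat Qf-B|^2\le\frac1{T^2}\sum_{t=1}^T\E|W_tf(Z_t)|^2\le\frac{v^2}T .
\]
By Chebyshev's inequality, it remains to show $\kappa Qf\preceq B\preceq vI$.
Jensen's inequality and Equation~\eqref{eq:change} give
$|B|^2\le Q|f|^2\le v^2$, which proves the upper bound. For the lower bound,
$W_t-\kappa W_t^2$ is a nonnegative function of $(\HH_{t-1},X_t,A_t)$. Given these
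variables, the mean of $f(Z_t)$ is $\E[f(Z_t)\mid X_t,A_t]\succeq0$. Therefore
$\E_{t-1}[W_tf(Z_t)]\succeq\kappa\,\E_{t-1}[W_t^2f(Z_t)]=\kappa Q_tf$, and we
average over $t$.
\end{proof}

\begin{lemma}[Gaussian Replacement]\label{lem:swap}
Let $\xi_1,\dots,\xi_T\in\R^d$ be martingale differences with respect to $(\HH_t)$.
Suppose the matrices $V_t=\E_{t-1}[\xi_t\xi_t^\top]$ are nonrandom and sum to $I$,
and $\beta=\sum_t\E|\xi_t|^3<\infty$. Then
$\Delta(\sum_t\xi_t)\le4\sqrt d\,\beta^{1/3}$.
\end{lemma}

\begin{proof}
Given a test function $\varphi$ and $\tau>0$, let
$\varphi_\tau(x)=\E\varphi(x+\tau G)$. Then $|\varphi_\tau-\varphi|\le\tau\sqrt d$.
For a unit vector $u$, differentiating the Gaussian density gives
\[
\partial_u^3\varphi_\tau(x)=\tau^{-3}\,
\E\Big[\big\{\varphi(x+\tau G)-\varphi(x)\big\}\big\{(u^\top G)^3-3u^\top G\big\}\Big],
\]
where we may subtract $\varphi(x)$ because the second factor has mean zero. That
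factor has variance $6$, so Cauchy--Schwarz gives
$|\partial_u^3\varphi_\tau|\le\sqrt{6d}/\tau^2$.

Take $\gamma_t\sim\mathcal N(0,V_t)$, independent of each other and of $\HH_T$.
Their sum has the law of $G$. Also
$\E|\gamma_t|^4\le3(\operatorname{tr}V_t)^2=3(\E|\xi_t|^2)^2$, so
$\E|\gamma_t|^3\le3\,\E|\xi_t|^3$ by Jensen's inequality.

Let $R_t=\sum_{s<t}\xi_s+\sum_{s>t}\gamma_s$. Given $\HH_{t-1}$ and
$(\gamma_s)_{s>t}$, the vector $R_t$ is fixed, while $\xi_t$ and $\gamma_t$ both
have mean zero and covariance $V_t$. In a Taylor expansion at $R_t$, the terms of
order at most two therefore cancel in expectation:
\[
\big|\E\varphi_\tau(R_t+\xi_t)-\E\varphi_\tau(R_t+\gamma_t)\big|
\le\frac{\sqrt{6d}}{6\tau^2}\big(\E|\xi_t|^3+\E|\gamma_t|^3\big)
\le\frac{2\sqrt d}{\tau^2}\,\E|\xi_t|^3 .
\]
These differences telescope, since $R_t+\xi_t=R_{t+1}+\gamma_{t+1}$. Hence
$\Delta(\sum_t\xi_t)\le2\sqrt d\,(\tau+\beta/\tau^2)$. Take $\tau=\beta^{1/3}$.
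\end{proof}

\section{Growing Importance Ratios}
\label{app:grow}

\begin{corollary}
Suppose that, for $t\le T$, the upper bound in Condition~\ref{c:ratio} holds with
a nonrandom $\rho_T=o(T^{2/(3d+6)})$ in place of $\rho_{\max}$, and that the other
conditions are unchanged. Then both uniform limits in Theorem~\ref{thm:main} hold.
\end{corollary}

\begin{proof}
Now $\kappa=\rho_T^{-1/2}\le1$, and $C$ denotes constants that do not depend on
$\kappa$. Let $r_1=\min\{r_0,\lambda/K\}$. Since $Q\dot m_{\theta^*}=0$ and
$Qg\le K$, Taylor's formula gives, for $\theta\in\Theta$ with
$|\theta-\theta^*|\le r_1$,
\[
Q(m_{\theta^*}-m_\theta)\ge\frac\lambda2|\theta-\theta^*|^2
-\frac K6|\theta-\theta^*|^3\ge\frac\lambda3|\theta-\theta^*|^2 .
\]
In Appendix~\ref{app:proof} we have $\kappa/C\le r\le r_1$. We may therefore take
$\delta=\min\{\delta(r_1),\lambda r^2/3\}\ge\kappa^2/C$ and $N\le C\kappa^{-3d}$.
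The first inequality in~\eqref{eq:bad} gives
$\PP(\mathcal E^c)\le C\rho_T^{(3d+6)/2}/T\to0$. Equations~\eqref{eq:rate}
and~\eqref{eq:split}, the first inequality in~\eqref{eq:third}, and
Lemma~\ref{lem:swap} give
\[
\PP(|h|>\epsilon)\le\PP(\mathcal E^c)+\frac{C\rho_T}{T\epsilon^2},\qquad
\Delta(U_T)\le2\,\PP(\mathcal E^c)+\frac{C\rho_T}{\sqrt T}
+C\Big(\frac{\rho_T}T\Big)^{1/6}.
\]
Both bounds tend to zero uniformly over $\mathbf P$.
\end{proof}

\section{Need for the Conventions of Section~\ref{sec:conditions}}
\label{app:need}

This appendix is not used in the proof. Each example violates one of (a)--(d),
satisfies all the other requirements, and contradicts one of the two uniform limits.

\paragraph{(a) Segments.}
Take one action, $\Theta=(-2,0)\cup(0,2)$, $\psi(\theta)=\min\{\theta,2\theta\}$ and
$m_\theta(y)=-(y-\psi(\theta))^2/2$. Let $Y_t$ be uniform on $[\mu-1,\mu+1]$, with
$\mu\in(0,1)$ indexing the environment. Then $\theta^*=\mu$, $\Sigma_T=1/3$,
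$\ddot m_{\theta^*}=-1$, $\dddot m_\theta=0$ and
$Q(m_{\theta^*}-m_\theta)\ge(\theta-\mu)^2/2$. With $\bar Y$ the sample mean,
$\hat\theta_T=\psi^{-1}(\bar Y)$ and
$\ddot M_T(\hat\theta_T)=-\psi'(\hat\theta_T)^2$. Along $\mu=1/T$,
\[
U_T=-\psi\big(\sqrt{3T}\,\bar Y\big)+O(T^{-1/2})\xrightarrow{D}-\psi(G),
\]
which is not normal.

\paragraph{(b) A common radius.}
Modify the last example by taking $\Theta=(-2,2)$ and the constant context
$X_t=\mu$. In context $x$, replace $\psi$ by its convolution with a smooth
symmetric density supported on $[-x/2,x/2]$. The new function has slope in $[1,2]$
and equals $\psi$ outside that interval. So Condition~\ref{c:third} holds with
$b=0$ and radius $\mu/2$. The statistic $U_T$ is unchanged when $|\bar Y|>\mu$,
and thus has the same non-normal limit along $\mu=1/T$.

\paragraph{(c) A common gap.}
Take $\Theta=(-4,4)$ and two environments, $\theta^*=\pm1$. Action $1$ has mean
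$\theta$, action $0$ has mean $\theta^2$, the noise is uniform on $[-2,2]$, and
$m_\theta$ is minus the squared residual. Let $\pi_t=\pi_t^{\sta}$ select action
$1$ at $t=1$ and action $0$ afterwards. Separation holds with
$\delta=\epsilon^2/T$. Only $Y_1$ carries information about the sign of
$\theta^*$, and its two possible laws overlap. Hence no estimator is consistent in
both environments.

\paragraph{(d) All actions.}
In the model of (c), let $\pi_t^{\sta}$ be uniform and let $\pi_t$ always select
action $0$. The ratio at the selected action is always $1/2$, and separation holds
with $\delta=\epsilon^2/2$. The data have the same law for $\theta^*=1$ and
$\theta^*=-1$, so consistency again fails.

\end{document}
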